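\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}\,}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\noindent}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\noindent}

\begin{document}

\title{How much should the last event count in an event-driven clinical trial?\\[6pt]
\large Exact results for the Kaplan-Meier estimator and the Cox partial likelihood\\ under staggered entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many trials with a survival outcome are analysed when a prespecified number of events is reached. If patients enter at different times, the martingale arguments behind the finite-sample properties of the Kaplan-Meier estimator and the Cox partial likelihood break down, and these methods have been justified by asymptotics instead. In this paper exact identities are derived. We assume that the survival times are independent and continuously distributed, that entry and dropout times do not depend on them, and that the analysis takes place once event counts and calendar time reach preset targets, subject to a maximum duration. For a class of likelihood ratios that includes both methods, the effect of the design on the expectation is removed by one explicit change to the factor of the event that triggers the analysis. For every sample size and accrual pattern, the corrected Kaplan-Meier curve is unbiased in the same sense as the ordinary curve at a fixed date, up to and including its last point. In the Cox model with time-fixed covariates and events counted per stratum, the corrected partial likelihood ratio has expectation exactly one, whatever the baseline hazard. Conservative confidence limits with guaranteed coverage follow. Without the correction the Nelson-Aalen estimator is biased upwards, so event-driven censoring with staggered entry is in general not independent censoring.
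\end{abstract}

\section{Introduction}
Consider a trial in which patients are recruited over a period of time and followed until death or progression. Because power is governed by the number of events, the protocol usually places the interim and final analyses at given event counts. On such a date the Kaplan-Meier curves are drawn and a Cox model is fitted, as if the date had been fixed in advance.

At a fixed date both methods have an exact justification. The Kaplan-Meier curve divided by the true curve, stopped at the last observation, has expectation one. So does the ratio of the partial likelihoods at any parameter value and at the true value. These identities hold for every sample size, because the risk set at a given follow-up time is determined by what happened at shorter follow-up times (Gill, 1980; Andersen et al., 1993).

An event-driven trial with staggered entry lacks this property. An event at \textsl{long} follow-up brings the analysis forward, and so removes recent recruits from the risk sets at \textsl{short} follow-up. The smallest example shows the effect. A control patient enters first, a treated patient enters later, and the trial stops at the first event. If the control patient has the event, he is alone in his risk set and the log-rank statistic is $0$. If the treated patient has it, both are in the risk set and the statistic is $1/2$. The statistic thus has a positive mean even if the treatment does nothing. This leads to the question of this paper: ``Do the Kaplan-Meier estimator and the partial likelihood have exact finite-sample counterparts at the random moment of an event-driven analysis?''

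Earlier work on staggered entry is mostly asymptotic. Tsiatis (1981), Sellke and Siegmund (1983), Slud (1984), Gu and Lai (1991) and Bilias et al.\ (1997) obtained Gaussian approximations for rank statistics and the Cox score in calendar time. Jonker and Teerenstra (2023), whose paper is our starting point, asked how mature the Kaplan-Meier curve is when a given fraction of the patients has had an event. They derived a normal limit at a fixed distance $\delta>0$ from the end of the curve. Ter Schure et al.\ (2020) based exact tests on the partial likelihood ratio, and named staggered entry as a case needing further research. R\"uhl et al.\ (2023) argued that event-driven censoring with staggered entry is independent censoring in the counting process sense, provided that only follow-up time is used. We will see that this cannot hold as an exact statement about the intensity. Two exact tools do remain available: the full likelihood ratio, which requires the baseline hazard, and the re-randomization test of no effect. The closest exact results on estimation that we know concern uncensored binary data. Haldane (1945) showed that, when sampling until the $d$th success, leaving out the last observation gives an unbiased estimator, and Girshick et al.\ (1946) treated more general boundaries.

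We show that the answer to the question is yes, under the assumptions of Section 2, and that only one factor in each product has to change. It belongs to the event that triggers the analysis. In contrast to Haldane's setting, this event cannot simply be dropped. Its weight depends on what happened to the patients who were followed longer. For the Nelson-Aalen estimator and the log-rank statistic, the weight is the fraction of those patients who had an event. Up to this explicit change, the fixed-date identities hold without an error term, for any number of patients and any entry times. The correction is small in a large trial, but the error it removes does not average out when many small trials are pooled.

Section 2 defines the designs and states the aim. Section 3 gives the general identity and its consequences for the Kaplan-Meier estimator, the Nelson-Aalen estimator and the Cox model. Section 4 compares corrected and uncorrected statistics in examples that can be solved by hand, and Section 5 describes the use of the results. Limitations are discussed in Section 6. The proofs are in the Appendices.

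\section{Notation and specific aim}
\subsubsection*{Notation}
We write $s$ for calendar dates and $t,u$ for follow-up times. There are $n$ patients, divided over strata $g=1,\ldots,G$. Patient $i$ enters at date $e_i\ge0$ and drops out after a follow-up time $C_i\in(0,\infty]$. The survival times $T_i\in(0,\infty]$ are independent, and for patient $i$ in stratum $g$
\[
\rP(T_i>u)=\exp(-\rho_i\Lambda_g(u)),
\]
with $\rho_i>0$ and $\Lambda_g$ a finite continuous cumulative hazard function. For Kaplan-Meier curves each arm is a stratum and $\rho_i=1$. In the Cox model $\rho_i$ is the relative risk, and the arms share a stratum. Entry times, dropout times, strata and relative risks are arbitrary constants, and ties between entry times are allowed. If these quantities are random, the model and the results are to be read conditionally on them.

At date $s$ the potential follow-up of patient $i$ is $c_i(s)=(s-e_i)_+\wedge C_i$. The data at that date are $X_i=T_i\wedge c_i(s)$ and $\Delta_i=1\{T_i\le c_i(s)\}$, so a patient who has not yet entered has $X_i=0$. The risk set of stratum $g$ at follow-up time $u>0$ is $R_g(u)=\{j\text{ in stratum }g:X_j\ge u\}$. The vector $N(s)$ holds the numbers of events per stratum. For a set $V$ of patients, $\rho(V)=\sum_{j\in V}\rho_j$, and similarly for other weights.

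The analysis date $\tau$ follows a \textsl{count rule} if
\[
\tau=\inf\{s\ge0:\ s\ge b(N(s))\},
\]
where $b\ge0$ is non-increasing in each coordinate and $s_{\max}=b(0)\in(0,\infty)$. The main example is the \textsl{$d$-event rule}: the analysis is at the $d$th event in the trial, or at $s_{\max}$ if that is earlier. With $d=\lceil pn\rceil$ this is the rule of Jonker and Teerenstra (2023), with a maximum duration added. Other examples are ``at least $d$ events and at least 18 months'' and, if the arms are strata, ``at least 50 events in each arm''.

Some inequalities hold for a wider class. A \textsl{monotone rule} is a measurable function $\tau=\tau(T_1,\ldots,T_n)$ with values in a bounded interval $(0,s_{\max}]$ such that
\begin{itemize}
\item the data at date $s$ determine whether $\tau\le s$;
\item $\tau$ is the date of an observed event or belongs to a fixed finite set $\mathcal S$;
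\item $\tau$ is non-decreasing in every $T_i$, so that earlier events never postpone the analysis.
\end{itemize}
Count rules are monotone, with $\mathcal S$ the set of positive values of $b$. So is a safety rule that stops at the first event at which the number of events exceeds an increasing function of the total follow-up time, and otherwise at $s_{\max}$.

Unless another date is named, all statistics are computed from the data at $\tau$. If $\tau$ is the date of an event, the patient $i_*$ with that event is almost surely unique and is called the \textsl{trigger}. We write $u_*=X_{i_*}$ for his follow-up time, $R$ for his risk set, and
\[
R^+=\{j\in R:X_j>u_*\},\qquad r=|R^+|.
\]
If the entry times are distinct, then $R^+=R\setminus\{i_*\}$ almost surely.

\subsubsection*{Specific aim}
The fixed-date identities of the introduction have a common form. Choose weights $w_i>0$ and a bounded measurable function $\gamma(u,V)\ge0$, defined for subsets $V$ of a stratum, such that
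\begin{equation}\label{gamma}
\gamma(u,\emptyset)=0,\qquad \gamma(u,V)\le\gamma(u,V')\quad\text{if }V\subset V'.
\end{equation}
Think of an alternative model in which a risk set $V$ produces events at rate $\gamma(u,V)\,\rd\Lambda_g(u)$, and each event goes to patient $i\in V$ with probability $w_i/w(V)$. The hazard of that patient is then multiplied by
\[
h_i(u,V)=\frac{w_i\,\gamma(u,V)}{\rho_i\,w(V)}.
\]
With $R_i$ the risk set of patient $i$ at $X_i$, the likelihood ratio is
\begin{equation}\label{L}
L=\prod_{i:\Delta_i=1}h_i(X_i,R_i)\;\exp\Big(-\sum_g\int\big\{\gamma(u,R_g(u))-\rho(R_g(u))\big\}\,\rd\Lambda_g(u)\Big).
\end{equation}
At a fixed date $\E L=1$. The choice $\gamma(u,V)=\rho(V)$ makes $L$ a ratio of Cox partial likelihoods. With unit weights, $\gamma(u,V)=(|V|-1)_+$ gives the ratio of the Kaplan-Meier curve to the true curve. The aim is to restore the identity $\E L=1$ at the date $\tau$, by a correction that does not involve the unknown functions $\Lambda_g$.

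\section{Exact results}
The first theorem is the general identity, and the other three are derived from it. All assume the model of Section 2. The number $\pi$ in the first theorem is defined directly after it.

\head{Theorem 1: Likelihood ratios at an event-driven analysis}
Let $\gamma$ satisfy (\ref{gamma}). Let $L^*$ be obtained from $L$ by replacing the factor $h=h_{i_*}(u_*,R)$ of the trigger by
\begin{equation}\label{hstar}
h^*=(1-\pi)\,h+\pi\;\frac{\gamma(u_*,R)-\gamma(u_*,R^+)}{\rho(R)-\rho(R^+)},
\end{equation}
and let $L^*=L$ if there is no trigger.
\begin{enumerate}
\item[(a)] Under every count rule, $\E L^*=1$.
\item[(b)] Under every monotone rule, $\E L\le1$ if $\gamma(u,V)/w(V)$ is non-decreasing in $V\ne\emptyset$ for all $u$ and all strata, and $\E L\ge1$ if it is non-increasing.
\end{enumerate}

To define $\pi$, list the patients in $R^+$ as $j_1,\ldots,j_r$ in order of follow-up time, and put $V_l=\{j_l,\ldots,j_r\}$ and $V_{r+1}=\emptyset$. Almost surely, ties occur only between censored patients, and their order does not matter. With $0/0=0$, let
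\begin{equation}\label{pi}
\kappa_l=\begin{cases}\dfrac{w(V_{l+1})}{w(V_l)}&\text{if }\Delta_{j_l}=0,\\[12pt]
\dfrac{\gamma(X_{j_l},V_{l+1})}{\gamma(X_{j_l},V_l)}&\text{if }\Delta_{j_l}=1,\end{cases}
\qquad\qquad
\pi=\sum_{l:\Delta_{j_l}=0}(1-\kappa_l)\prod_{m<l}\kappa_m .
\end{equation}
If one walks along the list and stops at $j_l$ with probability $1-\kappa_l$, then $\pi$ is the probability of stopping at a censored patient. Hence $0\le\pi\le1$. If all patients enter together, $R^+$ is empty and $\pi=0$, which gives the classical result for type II censoring.

Theorem 1 is proved in Appendix B. The idea is to construct the alternative model for all analysis dates on one probability space. As the date advances, events are moved from one patient to another, but their number never decreases and rises by at most one at a time. The target of a count rule is therefore reached exactly once, and part (a) expresses this fact. Part (b) is a censored-data analogue of results on the sign of the bias of sample means under monotone stopping (Shin et al., 2019).

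\medskip
For the next two theorems all $\rho_i=1$ and each arm is a stratum. Fix an arm, with survival function $S=e^{-\Lambda}$, number at risk $Y(u)$ and largest follow-up time $X_{\max}$, and fix $t>0$. Let $\tilde S$ be the Kaplan-Meier estimator, kept constant after $X_{\max}$. Let $\tilde S_V$ be the same estimator computed from the patients in $V$, with $\tilde S_\emptyset=1$. If the trigger is in this arm, $r\ge1$ and $t\ge u_*$, define
\begin{equation}\label{KMstar}
\tilde S^*(t)=\tilde S(t)+\frac{\tilde S(u_*-)}{Y(u_*)}\cdot\frac1r\sum_{k\in R^+:\,\Delta_k=0}\tilde S_{R^+\setminus\{k\}}(t),
\end{equation}
and otherwise let $\tilde S^*(t)=\tilde S(t)$. More generally, for real $a$ let
\[
K_a(t)=\prod\Big(1-\frac a{Y(X_i)}\Big)_+,
\]
where the product is over the events in the arm with $X_i\le t$. This is the product in (\ref{L}) for $w_i=1$ and $\gamma=\gamma_a$, where $\gamma_a(u,V)=(|V|-a)_+$ if $u\le t$ and $V$ is a non-empty subset of the arm, and $\gamma_a(u,V)=|V|$ otherwise. Let $K_a^*(t)$ be this product after the replacement (\ref{hstar}).

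\head{Theorem 2: The Kaplan-Meier estimator}
The curve $\tilde S^*$ equals $K_1^*$. It is non-increasing, and it lies between $\tilde S$ and the Kaplan-Meier curve in which the trigger is treated as censored. Statements (a)--(c) hold under every count rule.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{unbiased}
\E\,\frac{\tilde S^*(t)}{S(t\wedge X_{\max})}=1,\qquad 0\le\E\tilde S^*(t)-S(t)\le(1-S(t))\,\rP(Y(t)=0).
\end{equation}
The ratios in (\ref{unbiased}) for different arms are uncorrelated.
\item[(b)] The expectation of $\tilde S^*(t)^2-K_2^*(t)$ differs from $\var\tilde S^*(t)$ by at most $\rP(Y(t)\le1)$.
\item[(c)] For fixed $a>0$ and $0<\alpha<1$,
\[
\rP\Big(Y(t)\ge a,\ S(t)\le(\alpha K_a^*(t))^{1/a}\Big)\le\alpha,\qquad
\rP\Big(S(t)\ge(\alpha K_{-a}^*(t))^{-1/a}\Big)\le\alpha .
\]
\item[(d)] Under every monotone rule, $\E[\tilde S(t)/S(t\wedge X_{\max})]\le1$, and the first inequality in (c) holds with $K_a$ in place of $K_a^*$.
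\end{enumerate}

The two statements in (\ref{unbiased}) are exactly those satisfied by the ordinary estimator at a fixed date. The remaining bias arises only when the data do not reach $t$. With $t=s_{\max}$, the identity concerns the last point of the curve, so no distance $\delta$ from the end is needed. In the sense of part (d), an uncorrected curve can on average only look more mature than it is. Leave-one-out curves such as those in (\ref{KMstar}) also occur in the jackknife of Stute and Wang (1994). Here only censored patients are left out.

Next, let $\hat\Lambda(t)=\sum1/Y(X_i)$ be the Nelson-Aalen estimator, with the sum over the events in the arm up to $t$. Let $\pi_0$ be the fraction of the patients in $R^+$ who are censored, with $\pi_0=0$ if $r=0$.

\head{Theorem 3: The Nelson-Aalen estimator and independent censoring}
\vspace{-\baselineskip}
\begin{enumerate}
\item[(a)] Under every count rule,
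\begin{equation}\label{NAbias}
\E\big[\hat\Lambda(t)-\Lambda(t\wedge X_{\max})\big]=\E\Big[\frac{\pi_0}{Y(u_*)}\,1\{\text{the trigger is in the arm and }u_*\le t\}\Big].
\end{equation}
Thus the error has mean zero once the step of the trigger is given the weight $1-\pi_0$.
\item[(b)] Among weights that depend only on $r$ and on the number of events in $R^+$, this is the only one that gives mean zero for all $t$ and all $d$-event rules with distinct entry times.
\item[(c)] Consider the $d$-event rule with $1\le d<n$, no dropout and strictly increasing $\Lambda_g$. Suppose that all patients enter before $s_{\max}$ and that two patients in the arm have different entry times. Then (\ref{NAbias}) is positive for $t=s_{\max}$. There is no filtration in follow-up time for which $Y$ is predictable and the process counting the events in the arm has compensator $\int Y\,\rd\Lambda$. This remains true if the entry times are random and are not included in the filtration.
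\end{enumerate}

Finally, consider the Cox model $\rho_i=\exp(\beta_0^\top Z_i)$, with time-fixed covariates $Z_i$ and possibly several strata. The partial likelihood is the product over the events of $p_i(\beta)=\exp(\beta^\top Z_i)/\sum_{j\in R_i}\exp(\beta^\top Z_j)$. Let $\bar Z_i$ and $v_i$ be the mean and the variance of the covariate in $R_i$, weighted by the $\rho_j$. The score and the information at $\beta_0$ are $U=\sum_i\Delta_i(Z_i-\bar Z_i)$ and $I=\sum_i\Delta_iv_i$. For a treatment indicator and $\beta_0=0$, $U$ is the log-rank statistic. The definition of $\pi_0$ extends to $\pi_0=\sum_{k\in R^+}(1-\Delta_k)\rho_k/\rho(R^+)$. Terms for the trigger are omitted if there is none.

\head{Theorem 4: The Cox partial likelihood}
Let $\pi$ be given by (\ref{pi}) with $w_i=\exp(\beta^\top Z_i)$ and $\gamma(u,V)=\rho(V)$, and put
\[
\LR^*(\beta,\beta_0)=\Big(\pi+(1-\pi)\frac{p_{i_*}(\beta)}{p_{i_*}(\beta_0)}\Big)\prod_{i\ne i_*:\,\Delta_i=1}\frac{p_i(\beta)}{p_i(\beta_0)}.
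\]
\begin{enumerate}
\item[(a)] Under every count rule, for every $\beta$ and all baseline hazards,
\[
\E\,\LR^*(\beta,\beta_0)=1,\qquad \E\big[U-\pi_0(Z_{i_*}-\bar Z_{i_*})\big]=0 .
\]
For any fixed probability measure $\nu$, the set $\{\beta':\int\LR^*(\beta,\beta')\,\rd\nu(\beta)<1/\alpha\}$ contains $\beta_0$ with probability at least $1-\alpha$.
\item[(b)] Let the $Z_i$ be numbers in $[0,1]$. Under the $d$-event rule,
\[
\rP(|U|\ge x+1)\le2\exp(-2x^2/d),\qquad x>0 .
\]
In any sequence of such trials with $d\to\infty$ in which $I/d$ converges in probability to a positive constant, $U/\sqrt I$ converges in distribution to $\mathcal N(0,1)$.
\end{enumerate}

The last statement shows that the exact identity also gives the usual normal approximation. Beyond the condition on $I$, nothing is required of the accrual, and $\tau$ need not converge.

\section{Examples in closed form}
In the first two examples there is no maximum duration. Theorem 4(a) still applies: let $s_{\max}\to\infty$ and use that the statistics are bounded.

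\subsection*{Comparison of the corrected and the ordinary partial likelihood}
Two control patients enter at date $0$ and one treated patient at date $c>0$. All three have hazard $1$, and the analysis is at the second event. Let $T_{(1)}<T_{(2)}$ be the survival times of the controls, $T_3$ that of the treated patient, and $q=e^{-c}$. Table 1 gives the ordinary ratio $\LR$ and the corrected ratio $\LR^*$ for a hazard ratio $\theta$ against the true value $1$. The probabilities follow from the lack of memory of the exponential distribution.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}
\hline
outcome & probability & $\LR$ & $\pi$ & $\LR^*$\\
\hline
$T_{(2)}-c<T_{(1)}\wedge T_3$ & $(1-q)(3-q)/3$ & $1$ & $0$ & $1$\\
$T_{(1)}<T_{(2)}-c<T_3$ & $q/3$ & $\frac3{2+\theta}$ & $0$ & $\frac3{2+\theta}$\\
$T_{(1)}<T_3<T_{(2)}-c$ & $q/3$ & $\frac3{2+\theta}\cdot\frac{2\theta}{1+\theta}$ & $1$ & $\frac3{2+\theta}$\\
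$T_3<T_{(1)}<T_3+c<T_{(2)}$ & $2q(1-q)/3$ & $\frac{3\theta}{2+\theta}$ & $\frac12$ & $\frac{1+2\theta}{2+\theta}$\\
$T_3+c<T_{(1)}$ & $q^2/3$ & $\frac{3\theta}{2+\theta}$ & $0$ & $\frac{3\theta}{2+\theta}$\\
\hline
\end{tabular}
\caption{All outcomes of a trial with three patients, analysed at the second event.}
\end{table}

Summing over the rows gives
\[
\E\,\LR^*=1,\qquad \E\,\LR=1+\frac{\theta-1}{\theta+2}\Big(\frac q{1+\theta}+\frac{2q(1-q)}3\Big).
\]
For $\theta>1$ the ordinary ratio has expectation above one, so it is not a likelihood ratio.

\subsection*{Pooling small trials}
Take the two-patient trial of the introduction, with hazards $1$ for control and $\theta$ for treatment and a delay $c$ between the entries. Let a fair coin decide which arm enters first. The partial likelihood is non-constant only if the later patient has the event. This happens to a treated patient with probability $\frac12e^{-c}\theta/(1+\theta)$, and to a control with probability $\frac12e^{-\theta c}/(1+\theta)$. If many such trials are pooled as strata, the Cox estimator of $\theta$ is the ratio of the two frequencies, and converges to $\theta e^{(\theta-1)c}$. For $\theta=0.65$ and $c=1$ the limit is $0.46$. Randomization therefore does not remove the bias. In this extreme design the correction gives these events weight zero.

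\subsection*{Inverse binomial sampling}
Suppose that, in a single arm without dropout, events can occur only in the first month of follow-up and patients enter two months apart. Let $s_{\max}$ lie more than a month after the last entry. Suppose the $d$th event occurs in the $m$th patient, with $z=m-d\ge2$ survivors. Then (\ref{KMstar}) becomes
\[
\tilde S^*(1)=\frac zm+\frac{z(z-1)}{m\,r(r-1)}.
\]
Given $m$, the $d$ event times are exchangeable, so $r$ is uniform on $\{z,\ldots,m-1\}$. The average over $r$ telescopes to $z/(m-1)$, which is the estimator of Haldane (1945).

\section{In practice}
Besides the usual follow-up times and event indicators, the corrections require only the identity of the patient whose event triggered the analysis. No model for the accrual is needed. The number $\pi$ is found in one pass through the ordered data.

Theorem 2 also bounds what is lost by ignoring the design: $\tilde S^*-\tilde S$ never exceeds the step of the curve at the trigger. This is negligible when that event occurs in a large risk set. It may matter in small trials, at early safety reviews, and in pooled analyses of such trials.

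The constant $a$ in Theorem 2(c) and the measure $\nu$ in Theorem 4(a) must be fixed before the outcomes are seen. A poor choice costs precision but not coverage. A second-order expansion suggests $a=\sqrt{2\log(1/\alpha)}/\sigma$, where $\sigma^2$ is the anticipated variance of $\log\tilde S(t)$. It can be computed from the planning quantities used by Jonker and Teerenstra (2023). Limits of this kind rest on Markov's inequality and are wider than normal limits. With $d=176$ events, for instance, Theorem 4(b) guarantees a two-sided level of 5\% for $|U|\ge19.1$, whereas the normal approximation with $I=d/4$ gives $13.0$.

\subsubsection*{An application}
Suppose a small arm has follow-up times $2,\ 3^+,\ 4,\ 6^+,\ 7,\ 9^+,\ 11,\ 14^+$, where a plus denotes censoring, and that the event at time $4$ triggered the analysis. Then $\tilde S(u_*-)=7/8$, $Y(u_*)=6$ and $r=5$. Two of the five patients with longer follow-up had an event, so the trigger counts for $2/5$ of an event in the Nelson-Aalen estimator. Table 2 shows the Kaplan-Meier calculation.

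\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & $4\le t<7$ & $7\le t<11$ & $t\ge11$\\
\hline
sum of leave-one-out curves in (\ref{KMstar}) & $3$ & $25/12$ & $17/24$\\
$\tilde S(t)$ & 0.729 & 0.547 & 0.273\\
$\tilde S^*(t)$ & 0.817 & 0.608 & 0.294\\
\hline
\end{tabular}
\caption{The ordinary and the corrected Kaplan-Meier curve for eight hypothetical patients.}
\end{table}

\section{Summary and Discussion}
Event-driven censoring with staggered entry destroys the martingale structure of survival data in follow-up time. We have shown that, under count rules, the expectation identities for the likelihood ratios (\ref{L}) survive after a change to a single factor. This gives a Kaplan-Meier estimator with the fixed-date unbiasedness property, an exactly normalized partial likelihood ratio, and confidence limits that are valid at every sample size.

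The results have limits. They do not restore a martingale, so they do not give maximal inequalities in follow-up time. In a group-sequential trial they apply to each event-driven look separately, and confidence sets can be combined by dividing $\alpha$ over the looks. They do not remove the selection bias from reporting an estimate because a test was significant. The model also excludes recruitment that reacts to outcomes, time-varying covariates, discrete survival times, and a cut-off at a fixed delay after the $d$th event. Finally, we have not constructed exact intervals that are asymptotically as short as the normal ones.

\newpage
\section*{Appendices: derivation of the exact identities}
We first construct the alternative model of Section 2 for all dates at once. Appendix A studies it at a fixed date. In Appendix B the date is varied, which proves Theorem 1. Appendix C derives the other theorems.

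\subsection*{Notation}
Let $\eta_1,\ldots,\eta_n$ be independent exponential variables with rates $w_1,\ldots,w_n$, and rank the patients by increasing $\eta_i$. This is the ranking model of Plackett (1975). The \textsl{first} patient of a set is the one with the smallest $\eta_i$. Lack of memory gives the following property.
\begin{itemize}
\item[(R)] For $i\in V$, the event that $i$ is first in $V$ has probability $w_i/w(V)$ and is independent of the ranking of $V\setminus\{i\}$.
\end{itemize}
In particular, for distinct patients $j_1,\ldots,j_r$, the events ``$j_l$ is first in $\{j_l,\ldots,j_r\}$'' are independent.

Take $M>\sup\gamma$. Independently of each other and of the ranking, let $\Pi_g$ be Poisson processes on $(0,s_{\max}]\times(0,M]$ with intensities $\rd\Lambda_g(u)\,\rd v$. We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ with finite atomless intensity $\mu$ and a bounded measurable $f$, it states that
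\begin{equation}\label{Mecke}
\E\sum_{\substack{z_1,\ldots,z_m\in\Pi\\ \text{distinct}}}f\big(z_1,\ldots,z_m,\Pi\setminus\{z_1,\ldots,z_m\}\big)=\int\E f(z_1,\ldots,z_m,\Pi)\,\rd\mu(z_1)\cdots\rd\mu(z_m).
\end{equation}

For $0\le s\le s_{\max}$, the \textsl{run at date $s$} is defined by thinning, as in Lewis and Shedler (1979). In each stratum, visit the points $(u,v)$ of $\Pi_g$ in order of increasing $u$. Let $V$ be the set of patients of the stratum who have $c_j(s)\ge u$ and have not yet been hit. If $v\le\gamma(u,V)$, the first patient of $V$ is \textsl{hit} and receives survival time $u$. Patients who are never hit receive survival time $\infty$. Call the resulting vector $T^{(s)}$. The same ranking and the same points are used for every $s$. The vector of true survival times is denoted by $T$, and $L_s$ is (\ref{L}) computed from the true data at date $s$.

\subsection*{Appendix A: A fixed date}
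Fix $s$. The \textsl{run from $(u,V)$} is the procedure above restricted to the points after $u$ and to a set $V$ of patients of one stratum, all with $c_j(s)>u$.

We first compute its distribution. Consider the outcome in which exactly the patients $i_1,\ldots,i_m$ are hit, by points $(x_1,v_1),\ldots,(x_m,v_m)$ with $u<x_1<\cdots<x_m$. Let $W(x)$ be the risk set at $x$ that belongs to this outcome. By induction over the points, the outcome occurs if and only if
\begin{enumerate}
\item[(i)] $v_l\le\gamma(x_l,W(x_l))$ for every $l$;
\item[(ii)] no other point $(x,v)$ with $x>u$ has $v\le\gamma(x,W(x))$;
\item[(iii)] $i_l$ is first in $W(x_l)$ for every $l$.
\end{enumerate}
Only (iii) involves the ranking. By (\ref{Mecke}), the joint probability element of the outcome and of an event $A$ that concerns the ranking is
\begin{equation}\label{density}
\rP\big(A\text{ and (iii)}\big)\;\exp\Big(-\int_u^{s_{\max}}\gamma(x,W(x))\,\rd\Lambda_g(x)\Big)\prod_{l=1}^m1\{v_l\le\gamma(x_l,W(x_l))\}\,\rd\Lambda_g(x_l)\,\rd v_l .
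\end{equation}

\head{Lemma 1: Distribution of a run}
\vspace{-\baselineskip}
\begin{enumerate}
\item[(a)] If $f$ is bounded and depends only on the data at date $s$, then $\E f(T^{(s)})=\E[L_sf(T)]$.
\item[(b)] Fix $u$ and a stratum $g$. Given the points and the hits before $u$, the ranking of the risk set at $u$ has its unconditional distribution and is independent of the later points.
\end{enumerate}

\step{Proof}
In (\ref{density}) take $u=0$ and integrate over the $v_l$. By (R), condition (iii) has probability $\prod_lw_{i_l}/w(W(x_l))$. The data of the run in stratum $g$ therefore have probability element
\[
\exp\Big(-\int\gamma(x,W(x))\,\rd\Lambda_g(x)\Big)\prod_l\rho_{i_l}h_{i_l}(x_l,W(x_l))\,\rd\Lambda_g(x_l).
\]
For the true data it is $\exp(-\int\rho(W(x))\,\rd\Lambda_g(x))\prod_l\rho_{i_l}\,\rd\Lambda_g(x_l)$. The product of the ratios over the strata is $L_s$, which proves (a).

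Given the points before $u$, the hits before $u$ are specified by conditions of type (iii). Each set $W(x_l)\setminus\{i_l\}$ contains all later risk sets, including the one at $u$. Repeated use of (R) gives (b).\QED

\head{Lemma 2: The effect of one added event}
Let $V\ne\emptyset$, with first patient $k$. Run I is the run from $(u,V)$. In run II, patient $k$ is hit at $u$, and the procedure continues from $(u,V\setminus\{k\})$ with the same ranking and points. Then:
\begin{enumerate}
\item[(a)] no survival time is larger in run II than in run I;
\item[(b)] the number of hits in run II, including $k$, exceeds that in run I by $\varepsilon\in\{0,1\}$;
\item[(c)] given the data of run I, $\varepsilon=1$ has probability $\pi$, computed by (\ref{pi}) from these data with $R^+=V$.
\end{enumerate}

\step{Proof}
We claim that, until the two risk sets coincide, the risk set of run II is the risk set $W$ of run I without its first patient, and that run II is one hit ahead. Call that patient the \textsl{extra} patient. The claim holds at the start. Suppose it holds with extra patient $j$. A point $(x,v)$ with $v>\gamma(x,W)$ has no effect in either run, by (\ref{gamma}). The censoring of a patient other than $j$ also preserves the claim. Three cases remain.
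\begin{itemize}
\item A point has $v\le\gamma(x,W\setminus\{j\})$. Run I hits $j$, and run II hits the first patient of $W\setminus\{j\}$. The claim continues to hold, with that patient as the extra patient.
\item A point has $\gamma(x,W\setminus\{j\})<v\le\gamma(x,W)$. Only run I has a hit, and it hits $j$. The runs merge, with $\varepsilon=0$.
\item The follow-up of $j$ ends. The runs merge, with $\varepsilon=1$.
\end{itemize}
Follow-up is finite, so the runs do merge, and they agree from then on. This proves (b). A patient who is extra at some time is hit in run II while still at risk in run I. All other patients have the same outcome in both runs. This proves (a).

For (c), condition on the data of run I, and define $j_l$ and $V_l$ as in (\ref{pi}). If $j_l$ is censored, let $F_l$ be the event that $j_l$ is first in $V_l$. If $j_l$ is hit, by a point $(X_{j_l},v)$, let $F_l$ be the event that $v>\gamma(X_{j_l},V_{l+1})$. The runs merge at the first $l$ for which $F_l$ occurs, and $\varepsilon=1$ exactly if that $j_l$ is censored. By (\ref{density}), the levels $v$ of the hits are conditionally independent and uniform on the intervals $(0,\gamma(X_{j_l},V_l)]$, and independent of the ranking. The ranking is conditioned only on each hit patient $j_l$ being first in $V_l$. By (R), this leaves the events $F_l$ for censored patients independent, with their original probabilities. Hence all $F_l$ are conditionally independent, with probabilities $1-\kappa_l$, and (c) follows.\QED

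\subsection*{Appendix B: Proof of Theorem 1}
Let $\tau$ be a monotone rule, and define
\[
J(s)=1\{\tau(T^{(s)})\le s\},\qquad 0\le s\le s_{\max}.
\]
Then $J(0)=0$ and $J(s_{\max})=1$. The proof consists of computing the expected sum of the jumps of $J$.

\step{The dates at which $J$ can jump}
Call $e+u$ a \textsl{passing date} if $(u,v)$ is a point of $\Pi_g$ and $e$ is one of the distinct entry times in stratum $g$. Since the $\Lambda_g$ are continuous, almost surely the finitely many passing dates are distinct and lie outside $\mathcal S$, and the coordinates $u$ of the points are distinct and differ from all $C_j$.

The condition $c_j(s)\ge u$ means that $s\ge e_j+u$ and $C_j\ge u$. So $T^{(s)}$ is right-continuous in $s$ and constant between passing dates, and all its event dates are passing dates. Therefore $J$ is a right-continuous step function, with $J(s-)=1\{\tau(T^{(s-)})<s\}$, and it can jump only at passing dates and at dates in $\mathcal S$. Its jumps sum to one.

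At $s\in\mathcal S$ the jump is $1\{\tau(T^{(s)})=s\}$. By Lemma 1(a), these jumps together have expectation
\begin{equation}\label{fixed}
\sum_{s\in\mathcal S}\E\big[L_s1\{\tau=s\}\big]=\E\big[L\,1\{\text{there is no trigger}\}\big].
\end{equation}

\step{The jump at a passing date}
Let $s=e+u\le s_{\max}$ be the passing date of a point $(u,v)$ of $\Pi_g$. Let $T^0$ be the result of the run at date $s$ when this point is deleted. In that run, let $R$ be the risk set of stratum $g$ at $u$, let $R^+=\{j\in R:X_j>u\}$, and let $B=R\setminus R^+$. Thus $B$ consists of the patients in $R$ who entered at $e$, and $R^+$ of those who entered earlier. Write $\gamma=\gamma(u,R)$ and $\gamma^+=\gamma(u,R^+)$.

Restoring the point can change $T^0$ in two ways. If the point hits $i\in B$, nothing else changes, because the follow-up of $i$ ends at $u$. Call the result $T^i$. If it hits the first patient of $R^+$, the continuation is run II of Lemma 2 with $V=R^+$. Call the result $T'$. If $R^+$ is empty, put $T'=T^0$ and $\varepsilon=0$. Let $J_0$, $J_i$ and $J'$ be the indicators of $\tau\le s$ for $T^0$, $T^i$ and $T'$.

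Just before date $s$, the patients in $B$ are not yet exposed to the point. So $T^{(s-)}=T'$ if $v\le\gamma^+$, and $T^{(s-)}=T^0$ otherwise. Neither $T^0$ nor $T'$ has an event at date $s$, and $s\notin\mathcal S$, so for these two vectors $\tau<s$ is equivalent to $\tau\le s$. At date $s$ itself, the point hits the first patient of $R$ if $v\le\gamma$. Integration over the level $v$ gives
\begin{align*}
\int_0^M\big(J(s)-J(s-)\big)\,\rd v
&=\gamma\sum_{i\in B}1\{i\text{ is first in }R\}\,(J_i-J_0)\\
&\quad+\big(\gamma\,1\{\text{the first of }R\text{ is in }R^+\}-\gamma^+\big)(J'-J_0).
\end{align*}

\step{The expected sum of the jumps}
Apply (\ref{Mecke}) with $m=1$ to the sum over the points, for each stratum $g$ and entry time $e$. In the resulting integral $u$ is fixed, and $T^0$ is the ordinary run at date $s=e+u$.

Given the points and hits before $u$, the vectors $T^0$ and $T'$ depend only on the ranking of $R^+$, the later points and the other strata. By Lemma 1(b) and (R), the event that a given $i\in B$ is first in $R$ is independent of these, and has probability $w_i/w(R)$. The indicators in the last display may thus be replaced by $w_i/w(R)$ and $w(R^+)/w(R)$. For a quantity $\Psi$ defined for each $(g,e,u)$, write
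\[
\langle\Psi\rangle=\sum_g\sum_{e<s_{\max}}\int_0^{s_{\max}-e}\E\Psi\;\rd\Lambda_g(u).
\]
The jumps at passing dates then have expected sum
\begin{equation}\label{passing}
\Big\langle\sum_{i\in B}\rho_ih_i(u,R)(J_i-J_0)\Big\rangle+\big\langle D\,(J'-J_0)\big\rangle,\qquad D=\frac{w(R^+)}{w(R)}\,\gamma-\gamma^+ ,
\end{equation}
where $D=0$ if $B$ or $R^+$ is empty.

\step{Return to the true trial}
Let $L^\circ$ be $L$ without the factor of the trigger. We claim that, for every bounded function $\phi$ of the data at the analysis and of the identity of the trigger,
\begin{equation}\label{return}
\E\big[L^\circ\phi\;1\{\text{there is a trigger}\}\big]=\Big\langle\sum_{i\in B}\rho_i\,\phi_i\,(J_i-J_0)\Big\rangle,
\end{equation}
where $\phi_i$ is the value of $\phi$ for the data of $T^i$ at date $s$, with trigger $i$.

To see this, consider the part of the left side on which $i_*=i$, and integrate over the value $u$ of $T_i$. Its distribution is $\rP(T_i>u)\,\rho_i\,\rd\Lambda_g(u)$, independently of the other patients. Let $T^{i\to u}$ be $T$ with $T_i$ replaced by $u$, and put $s=e_i+u$. On the event $\{T_i>u,\ C_i\ge u\}$, the data of $T^{i\to u}$ and of $T$ at date $s$ differ only in $\Delta_i$. They have the same risk sets, so $L^\circ$ for the former equals $L_s$ for the latter. The part with $i_*=i$ is therefore
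\[
\int\rho_i\,\E\Big[L_s\;\phi(T^{i\to u})\;1\{T_i>u,\ C_i\ge u,\ \tau(T^{i\to u})=s\}\Big]\,\rd\Lambda_g(u).
\]
The factors after $L_s$ depend only on the true data at date $s$. By Lemma 1(a), the expectation equals $\E[\phi_i1\{i\in B,\ \tau(T^i)=s\}]$. The vectors $T^i$ and $T^0$ give the same data at every date before $s$, so $1\{\tau(T^i)<s\}=J_0$ and $1\{\tau(T^i)=s\}=J_i-J_0$. Summation over $i$ proves (\ref{return}).

With $\phi=h$, the right side of (\ref{return}) is the first term of (\ref{passing}). Since the jumps of $J$ sum to one, (\ref{fixed}) and (\ref{passing}) yield
\begin{equation}\label{master}
1=\E L+\big\langle D\,(J'-J_0)\big\rangle .
\end{equation}

\step{Monotone rules}
By Lemma 2(a), $T'\le T^0$ in every coordinate, so $J'\ge J_0$. If $R^+\ne\emptyset$, then
\[
D=w(R^+)\Big(\frac{\gamma(u,R)}{w(R)}-\frac{\gamma(u,R^+)}{w(R^+)}\Big).
\]
Under the two conditions in part (b) we thus have $D\ge0$ and $D\le0$, respectively. Part (b) now follows from (\ref{master}).

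\step{Count rules}
For a count rule, $\tau\le s$ is equivalent to $s\ge b(N(s))$, because $s-b(N(s))$ is increasing and right-continuous. So $J_0$, $J_i$ and $J'$ depend only on the event counts at date $s$. In particular, $J_i$ is the same for all $i\in B$. By Lemma 2(b), $T'$ has the counts of $T^i$ if $\varepsilon=1$, and those of $T^0$ if $\varepsilon=0$. Hence
\[
J'-J_0=\varepsilon\,(J_i-J_0),\qquad i\in B .
\]
Both $D$ and $J_i-J_0$ are functions of $T^0$, and $\E(\varepsilon\mid T^0)=\pi$ by Lemmas 1(b) and 2(c). So $\varepsilon$ can be replaced by $\pi$ in (\ref{master}). Let $h_i^*$ be the factor (\ref{hstar}) for $T^i$. Then
\[
\sum_{i\in B}\rho_i\big(h_i^*-h_i(u,R)\big)=\pi\Big(\gamma-\gamma^+-\frac{w(B)}{w(R)}\,\gamma\Big)=\pi D .
\]
By (\ref{return}) with $\phi=h^*-h$, it follows that $\langle D(J'-J_0)\rangle=\E[L^*-L]$. Substitution in (\ref{master}) gives $\E L^*=1$.\QED

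\subsection*{Appendix C: Proofs of Theorems 2, 3 and 4}
\step{Proof of Theorem 2}
The function $\gamma_a$ satisfies (\ref{gamma}) for every real $a$. If the trigger is in another arm, or if $u_*>t$, then $h=h^*=1$. Theorem 1(a) gives
\begin{equation}\label{Ka}
\E\Big[K_a^*(t)\exp\Big(\int_0^{t\wedge X_{\max}}\min\{a,Y(u)\}\,\rd\Lambda(u)\Big)\Big]=1 .
\end{equation}
Suppose the trigger is in the arm and $u_*\le t$. If $a\le1$ and $r\ge1$, the last quotient in (\ref{hstar}) equals one, and if $r=0$ then $\pi=0$. Thus
\begin{equation}\label{ha}
h^*=1-\frac{a(1-\pi)}{Y(u_*)},\qquad a\le1 .
\end{equation}
For $a=1$, this places $K_1^*$ between the two curves named in the theorem, and shows that
\[
K_1^*(t)-\tilde S(t)=\frac{\tilde S(u_*-)}{Y(u_*)}\;\pi\,\tilde S_{R^+}(t).
\]
Put $y_m=|V_m|$ and $\chi_m=1\{\Delta_{j_m}=1,\ X_{j_m}\le t\}$, so that $\tilde S_{R^+}(t)=\prod_m(1-\chi_m/y_m)$. If $j_l$ is censored, then $1-\kappa_l=1/y_l$, and for $m<l$
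\[
\kappa_m\Big(1-\frac{\chi_m}{y_m}\Big)=\frac{y_m-1}{y_m}\Big(1-\frac{\chi_m}{y_m-1}\Big).
\]
Since $\prod_{m<l}(y_m-1)/y_m=y_l/r$, the $l$th term of $\pi\tilde S_{R^+}(t)$ is $\tilde S_{R^+\setminus\{j_l\}}(t)/r$. Hence $K_1^*=\tilde S^*$. By (\ref{KMstar}), the curve is non-increasing from $u_*$ on, and by (\ref{ha}) it does not rise at $u_*$.

For $a=1$, (\ref{Ka}) is the identity in (\ref{unbiased}). It implies
\[
\E\tilde S^*(t)-S(t)=\E\Big[\tilde S^*(t)\Big(1-\frac{S(t)}{S(t\wedge X_{\max})}\Big)\Big].
\]
The integrand lies in $[0,1-S(t)]$ and vanishes if $Y(t)>0$, which gives the bounds. If $\gamma_1$ is used in two arms at once, $L^*$ is the product of their two ratios. This product has expectation one, which completes (a).

For (b), all factors of $K_2^*(t)$ lie in $[0,1]$. The same argument with $a=2$ gives $0\le\E K_2^*(t)-S(t)^2\le\rP(Y(t)\le1)$. By (a) and the convexity of the square, $0\le(\E\tilde S^*(t))^2-S(t)^2\le\rP(Y(t)=0)$. The bias of the variance estimator is the difference of these two quantities.

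For (c), the variable in (\ref{Ka}) is non-negative and equals $K_a^*(t)S(t)^{-a}$ when $Y(t)\ge a$. With $-a$ in place of $a$, it is at least $K_{-a}^*(t)S(t)^a$. Apply Markov's inequality to both. For (d), note that $\gamma_a(u,V)/|V|$ is non-decreasing in $V$ when $a>0$, and use Theorem 1(b) instead of Theorem 1(a).\QED

\step{Proof of Theorem 3}
For $|a|\le1/2$, $K_a^*(t)$ is one of finitely many rational functions of $a$, none with a pole in that interval. Also $\Lambda(t\wedge X_{\max})$ is bounded. So (\ref{Ka}) can be differentiated under the expectation at $a=0$. There all $\kappa_l$ equal $(y_l-1)/y_l$, and $\pi=\pi_0$. With (\ref{ha}), this gives (\ref{NAbias}).

For (b), let $\psi(r,k)$ be the difference between a second valid weight and $1-\pi_0$, where $k$ is the number of events in $R^+$. With distinct entry times $Y(u_*)=r+1$. Taking $t=s_{\max}$, we see that $\psi(r,k)/(r+1)$ has expectation zero on the event that there is a trigger, in every single-arm design under consideration. Suppose that $\psi$ vanishes whenever $r<r_0$, and let $0\le k_0\le r_0$. Take $n=r_0+1$, $d=k_0+1$, exponential survival times, no dropout, and distinct entry times before $s_{\max}$. Then $r\le r_0$, and $r=r_0$ forces $k=k_0$. The case $r=r_0$ has positive probability: the last patient may have an event just after entry, when exactly $k_0$ others have had one. So $\psi(r_0,k_0)=0$, and (b) follows by induction on $r_0\ge0$.

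For (c), choose patients $k$ and $i$ in the arm with $e_k<e_i$, and a date $s$ between the last entry and $s_{\max}$. With positive probability, $d-1$ of the other $n-2$ patients have an event before $s$, patient $i$ has one between $s$ and $s_{\max}$, and nobody else has one by $s_{\max}$. Then $i$ is the trigger and $k\in R^+$ is censored, so (\ref{NAbias}) is positive for $t=s_{\max}$. It stays positive after averaging over random entry times. If the stated filtration existed, $\hat\Lambda(t)-\Lambda(t\wedge X_{\max})$ would be the integral of the bounded predictable process $1\{Y>0\}/Y$ with respect to a martingale of bounded variation. It would then have mean zero, a contradiction.\QED

\step{Proof of Theorem 4}
With $w_i=\exp(\beta^\top Z_i)$ and $\gamma(u,V)=\rho(V)$, the factors in (\ref{L}) are $p_i(\beta)/p_i(\beta_0)$. The exponential term in (\ref{L}) and the last quotient in (\ref{hstar}) both equal one. So $L^*=\LR^*(\beta,\beta_0)$, and Theorem 1(a) applies. The expectation is a finite sum over the possible orderings of the data, and can be differentiated at $\beta=\beta_0$. There $\kappa_l=\rho(V_{l+1})/\rho(V_l)$ for all $l$, so that $\pi=\pi_0$. Since $h^*-1=(1-\pi)(h-1)$ and $h=1$ at $\beta_0$, the score identity follows. The coverage statement follows from Fubini's theorem and Markov's inequality, as in the mixture method of Robbins (1970).

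For (b), take $\beta=\beta_0+\xi$. Each factor $p_i(\beta)/p_i(\beta_0)$ lies in $[e^{-|\xi|},e^{|\xi|}]$. As $h^*$ lies between $h$ and $1$, the ratio $h^*/h$ lies in the same interval. The logarithm of the $i$th factor is $\xi(Z_i-\bar Z_i)$ minus the cumulant generating function of a centred variable with range at most one and variance $v_i$. That function is at most $\xi^2/8$ (Hoeffding, 1963), and equals $\xi^2v_i/2+O(|\xi|^3)$ with an absolute constant. There are at most $d$ events, so
\begin{equation}\label{expand}
\log\LR^*\ge\xi U-|\xi|-\frac{d\xi^2}8,\qquad \log\LR^*=\xi U-\frac{\xi^2I}2+O\big(|\xi|+d|\xi|^3\big).
\end{equation}
The first relation and (a) give $\E e^{\xi U}\le\exp(|\xi|+d\xi^2/8)$. Markov's inequality with $\xi=\pm4x/d$ yields the tail bound.

Now let $I/d\to v>0$ in probability, and put $\xi=x/\sqrt d$ for a fixed real $x$. By the second relation in (\ref{expand}) and $I\le d/4$,
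\[
\LR^*=\zeta_d\,\exp\big(xU/\sqrt d-x^2v/2\big),
\]
where the $\zeta_d$ are uniformly bounded and converge to one in probability. The second moments of $\exp(xU/\sqrt d)$ are bounded, by the preceding paragraph. So $\E\,\LR^*=1$ and the Cauchy-Schwarz inequality give $\E\exp(xU/\sqrt d)\to\exp(x^2v/2)$ for every $x$. Hence $U/\sqrt d$ converges in distribution to $\mathcal N(0,v)$, and Slutsky's lemma completes the proof.\QED

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \textsl{Statistical Models Based on Counting Processes}. Springer.

Bilias, Y., Gu, M. and Ying, Z. (1997). Towards a general asymptotic theory for Cox model with staggered entry. \textsl{Annals of Statistics} 25, 662--682.

Gill, R.D. (1980). \textsl{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.

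Girshick, M.A., Mosteller, F. and Savage, L.J. (1946). Unbiased estimates for certain binomial sampling problems with applications. \textsl{Annals of Mathematical Statistics} 17, 13--23.

Gu, M.G. and Lai, T.L. (1991). Weak convergence of time-sequential censored rank statistics with applications to sequential testing in clinical trials. \textsl{Annals of Statistics} 19, 1403--1433.

Haldane, J.B.S. (1945). On a method of estimating frequencies. \textsl{Biometrika} 33, 222--225.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textsl{Journal of the American Statistical Association} 58, 13--30.

Jonker, M.A. and Teerenstra, S. (2023). How mature are survival data at the time of an interim analysis in a clinical trial with a survival outcome? arXiv:2305.04103.

Last, G. and Penrose, M. (2017). \textsl{Lectures on the Poisson Process}. Cambridge University Press.

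Lewis, P.A.W. and Shedler, G.S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. \textsl{Naval Research Logistics Quarterly} 26, 403--413.

Plackett, R.L. (1975). The analysis of permutations. \textsl{Applied Statistics} 24, 193--202.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \textsl{Annals of Mathematical Statistics} 41, 1397--1409.

R\"uhl, J., Beyersmann, J. and Friedrich, S. (2023). General independent censoring in event-driven trials with staggered entry. \textsl{Biometrics} 79, 1737--1748.

ter Schure, J., P\'erez-Ortiz, M.F., Ly, A. and Gr\"unwald, P. (2020). The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. arXiv:2011.06931.

Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. \textsl{Biometrika} 70, 315--326.

Shin, J., Ramdas, A. and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? \textsl{Advances in Neural Information Processing Systems} 32.

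Slud, E.V. (1984). Sequential linear rank tests for two-sample censored survival data. \textsl{Annals of Statistics} 12, 551--571.

Stute, W. and Wang, J.-L. (1994). The jackknife estimate of a Kaplan-Meier integral. \textsl{Biometrika} 81, 602--606.

Tsiatis, A.A. (1981). The asymptotic joint distribution of the efficient scores test for the proportional hazards model calculated over time. \textsl{Biometrika} 68, 311--315.

\endgroup
\end{document}
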